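\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{definition}{section}
\numberwithin{lemma}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\TM}{\mathfrak{T}_M}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\DeclareMathOperator{\myRe}{Re}

\begin{document}

\title[A Data-Rate Theorem on Time Scales]{A Data-Rate Theorem for Single-Input\\ Stabilization on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gramian-based state feedback on a time scale requires knowledge of the future of the time scale. We determine how much of this knowledge is needed for a noiseless, controllable, single-input plant under sample-and-hold. The controller knows the state exactly and may ask state-dependent yes/no questions about the time scale. List the poles, together with one extra pole at zero, as $\lambda_1,\lambda_2,\dots$ by decreasing real part, and suppose that those with real part at least $-\alpha$ are real. We prove that the critical bit rate for decay at a rate greater than $\alpha$, on all time scales with graininess at most $M$, increases as $M\to\infty$ to exactly $\sum_j(\myRe\lambda_{2j}+\alpha)^+/\log 2$. Thus only every second pole counts. If the condition on the poles fails, no bit rate suffices for large $M$. We also find the asymptotic saving that an exactly known window provides. The lower bounds hold for arbitrary nonlinear controllers with memory.
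\end{abstract}

\maketitle

\section{Introduction}

Control theory on time scales treats continuous, discrete and irregular time domains within one framework \cite{BoPe,DGJM}. In this framework Jackson, Davis, Gravagne and Marks \cite{JDGM} obtained any prescribed decay rate from a state feedback built on a weighted controllability Gramian. They also pointed out a limitation with no counterpart on $\R$ or $\mathbb Z$: the gain at time $t$ depends on the time scale in a window \emph{after} $t$. In their applications the time scale is produced by an operating system or a network, so this information has to be obtained from a scheduler. We ask how many bits of it are needed per unit time, by any controller whatever.

Work on aperiodic sampling usually takes a future sampling interval to be unknown within bounds \cite{Hetel}, known in distribution \cite{PDG}, or known exactly \cite{HaOs}. Exact preview has also been studied for switched systems \cite{ELD}. The classical data-rate theorems \cite{Col,NaEv,TaMi} do count bits, but these are bits about the state, on a known time domain. Their threshold for decay rate $\alpha$ is $\sum(\myRe\lambda+\alpha)^+/\log 2$, summed over all poles. In \cite{KFR,KTCF}, timing is a means of conveying such state information. The closest work in spirit is that of Ranade and Sahai \cite{RaSa}, who value side information about a random input gain of a scalar system, and its companion \cite{HRS} on anticipating random actuation directions. We know of no earlier data-rate theorem for information about the time domain itself.

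We prove one for noiseless, controllable, single-input plants, allowing the bits to answer questions that depend on the state. Add a pole at $0$ to those of the plant, order the list $\lambda_1,\lambda_2,\dots$ by decreasing real part, and put $\ka_j=(\myRe\lambda_j+\alpha)^+$. Suppose that the poles with real part at least $-\alpha$ are real. Then
\[
\frac{\ka_2+\ka_4+\ka_6+\cdots}{\log 2}
\]
bits per unit time is the exact threshold in the following sense. Any larger rate suffices for every bound $M$ on the graininess, with one controller serving all time scales that obey the bound. Any smaller rate fails when $M$ is large. For all other controllable single-input plants, no rate suffices when $M$ is large. If the time scale is also known exactly in a window of length $\ell M$, with $p<\ell<p+1$ for an integer $p$, the limiting numerator becomes $\ka_{p+2}+\ka_{p+4}+\cdots$.

Half of the poles drop out because the controller can store information about the future in the plant and recover it from the state later. The converse shows that, in the limit, no further saving is possible. Signalling through a plant is an idea that goes back to Witsenhausen \cite{Wit}. The count of one half is the one behind Prony's method and Gaussian quadrature \cite{KaSt}. Our quantitative tool is a determinant estimate of Graczyk and Sawyer \cite{GrSa}.

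\section{Time Scales Background}

Logarithms are natural and $a^+=\max(a,0)$. The letter $C$ denotes positive constants that depend only on the order $n$ of the plant and may change from line to line.

\subsection{Sample-and-Hold Systems}

A \emph{time scale} $\T$ is a nonempty closed subset of $\R$. Its \emph{forward jump} is $\sigma(t)=\inf\{s\in\T:s>t\}$ and its \emph{graininess} is $\mu(t)=\sigma(t)-t$. For $M>0$, let $\TM$ be the family of unbounded time scales with $\min\T=0$ and $\mu\le M$. Its members may contain intervals, isolated points and Cantor sets.

Fix a controllable pair $\hat A\in\R^{n\times n}$, $\hat B\in\R^{n\times1}$. As in \cite[Section 4]{JDGM}, sample-and-hold gives
\begin{equation}\label{plant}
x^\Delta(t)=A(t)x(t)+B(t)u(t),\qquad x(0)=x_0,
\end{equation}
where
\[
A(t)=\frac{e^{\hat A\mu(t)}-I}{\mu(t)},\qquad
B(t)=\frac1{\mu(t)}\int_0^{\mu(t)}e^{\hat As}\hat B\,ds,
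\]
with the values $\hat A,\hat B$ when $\mu(t)=0$. Inputs are measurable and locally bounded. We extend $u$ to $[0,\infty)$ by holding the value $u(t)$ on $[t,\sigma(t))$, and identify the solution of \eqref{plant} with that of $\dot x=\hat Ax+\hat Bu$.

Let $\lambda_1,\dots,\lambda_{n+1}$ be the eigenvalues, with multiplicity and by decreasing real part, of
\[
F=\begin{bmatrix}\hat A&\hat B\\0&0\end{bmatrix}.
\]
These are the poles of the plant and an extra $0$, which belongs to the hold. Given $\alpha\ge0$, put $\ka_j=(\myRe\lambda_j+\alpha)^+$, with $\ka_j=0$ for $j>n+1$, and
\[
S_p=\ka_{p+2}+\ka_{p+4}+\ka_{p+6}+\cdots,\qquad p=0,1,2,\dots.
\]
We will use the condition
\begin{equation}\tag{H}\label{H}
\text{every $\lambda_j$ with $\myRe\lambda_j\ge-\alpha$ is real.}
\end{equation}
Repeated poles are allowed. We assume \eqref{H} for the rest of this section.

\subsection{Step Inputs}

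Let $N$ be the number of positive $\ka_j$. Let $\Pi$ be the spectral projection of $F$ for $\lambda_1,\dots,\lambda_N$, and let $W$ be its range. With $y=(x,u)$ and $b=(0,\dots,0,1)^T$, define
\[
\Gamma(t)=e^{-(F+\alpha I)t}\Pi b\in W.
\]
Suppose that $u$ is a step function that jumps by $e^{-\alpha t_k}v_k$ at the times $0=t_0<t_1<\cdots$, where $u(0^-)=0$. Between jumps $\dot y=Fy$. Hence $e^{-Ft}\Pi y(t)$ has a constant value $w_{k+1}$ on $[t_k,t_{k+1})$, and
\begin{equation}\label{impulse}
w_0=\Pi(x_0,0),\qquad w_{k+1}=w_k+v_k\Gamma(t_k).
\end{equation}

Let $\E$ be the $N$-dimensional space of real solutions of $\prod_{j\le N}(\frac d{dt}+\ka_j)\phi=0$. The pair $(F,b)$ is controllable, so $\xi\mapsto\xi(\Gamma(\cdot))$ is an injection of $W^*$ into $\E$, and hence a bijection. Consequently a linear relation among the vectors $\Gamma(t)$ remains true when $\Gamma$ is replaced by any $\phi\in\E$. We call this \emph{testing} the relation with $\phi$.

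\subsection{Exponential Polynomials with Prescribed Zeros}

For $a,x\in\R^q$ put
\[
\psi(a,x)=\frac{\det(e^{a_ix_j})}{\prod_{i<j}(a_j-a_i)(x_j-x_i)}.
\]
This extends to an entire function, symmetric in the $a_i$ and in the $x_j$.

\begin{theorem}[{\cite[Prop.~2.10 and Thm.~3.1]{GrSa}}]\label{GS}
If $a_1\le\dots\le a_q$ and $x_1\le\dots\le x_q$, then the ratio of $\psi(a,x)$ to
\[
\frac{\exp(\sum_i a_ix_i)}{\prod_{i<j}\bigl(1+(a_j-a_i)(x_j-x_i)\bigr)}
\]
lies between two positive constants that depend only on $q$.
\end{theorem}

The next lemma produces a function that decays at rate $\ka_1$ up to its first zero, at rate $\ka_2$ up to its second, and so on.

\begin{lemma}[{\bf Interpolation}]\label{interp}
Let $0\le q<N$, let $z_1,\dots,z_q$ be real numbers, not necessarily distinct, and let $s$ differ from all of them. Put $Z(\tau)=\#\{i:z_i<\tau\}$. There is $\phi\in\E$ with $\phi(s)=1$, $\phi(z_i)=0$ for all $i$, and
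\[
|\phi(t)|\le C(1+\ka_1|t-s|)^{N^2}\prod_{i=1}^q\Bigl(1+\frac{|t-s|}{|s-z_i|}\Bigr)
\exp\Bigl(-\int_s^t\ka_{1+Z(\tau)}\,d\tau\Bigr),\quad t\in\R.
\]
In particular, the values of $\Gamma$ at any $N$ distinct points form a basis of $W$.
\end{lemma}

\begin{proof}
Take $a=(-\ka_1,\dots,-\ka_{q+1})$ and
\[
f(t)=\psi\bigl(a,(t,z_1,\dots,z_q)\bigr)\prod_i(t-z_i).
\]
If the $a_i$ are distinct and the $z_i$ are distinct, expanding the determinant gives $\prod_i(\frac d{dt}-a_i)f=0$. By continuity this holds in all cases, so $f\in\E$. Since $\psi>0$, we may put $\phi=f/f(s)$.

Let $x_1(t)\le\dots\le x_{q+1}(t)$ be the rearrangement of $t,z_1,\dots,z_q$. The continuous function $\sum a_ix_i(t)$ has derivative $-\ka_{1+Z(t)}$ away from the $z_i$. Each $x_i$ is nondecreasing and $1$-Lipschitz, so $x_j-x_i$ changes by at most $|t-s|$ between $s$ and $t$. As $0\le a_j-a_i\le\ka_1$, each factor in the denominator in Theorem~\ref{GS} changes by a factor of at most $1+\ka_1|t-s|$. The bound follows. For the last assertion, test a linear relation with functions that vanish at all but one of the $N$ points.
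\end{proof}

\section{State Feedback with Limited Knowledge of the Future}

\begin{definition}\label{controller}
A \emph{controller with window $L\ge0$ and bit rate $R\ge0$} assigns to every $(x_0,\T)\in\R^n\times\TM$ an input $u$ and an infinite string of bits, subject to one restriction. For some constant $R_0\ge0$, the value $u(t)$, $t\in\T$, is a function of
\[
t,\qquad x_0,\qquad \T\cap[0,t+L],\qquad\text{and the first $\lfloor Rt+R_0\rfloor$ bits.}
\]
\end{definition}

These data determine the state up to time $t$, so deterministic state feedback of any kind, nonlinear or with memory, is included. One may think of the bits as the scheduler's answers to yes/no questions about $\T$. A causal controller has $L=R=R_0=0$.

\begin{definition}
The \emph{critical rate} $\Rate(M,L,\alpha)\in[0,\infty]$ is the infimum of the bit rates of controllers with window $L$ for which there are $\gamma>0$ and $\alpha'>\alpha$ such that
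\[
\|x(t)\|+|u(t)|\le\gamma e^{-\alpha't}\|x_0\|\qquad\text{for all $t\ge0$, $x_0\in\R^n$, $\T\in\TM$.}
\]
\end{definition}

We measure decay by the ordinary exponential, as in \cite{PSW}. The case $\alpha=0$ is exponential stabilization with no prescribed rate. We now prove an upper and a lower bound, and then combine them in Theorem~\ref{main}.

\subsection{Sufficiency}

\begin{theorem}[{\bf A Controller That Reads Its Own State}]\label{suff}
Assume \eqref{H}, and assume that no $\lambda_j$ has real part $-\alpha$. Let $d>0$, let $p\ge0$ be an integer, let $L\ge p(d+M)$, and put $Q=2+M/d+\ka_1(d+M)$. There is a controller with window $L$ and bit rate $R$, where
\[
R\log2\le S_p+\frac{C\log Q}{d},
\]
and a constant $\gamma$ such that $\|y(t)\|\le\gamma e^{-\alpha t}\|x_0\|$ for all $t\ge0$, $x_0\in\R^n$, $\T\in\TM$.
\end{theorem}

\begin{proof}
Since $0$ is among the $\lambda_j$, we have $\alpha>0$ and $N\ge1$. We may assume $x_0\ne0$. We may also assume $p\le N-1$, because $S_{N-1}=0$. The input will change only at the nodes
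\[
t_0=0,\qquad t_{k+1}=\min\bigl(\T\cap[t_k+d,\infty)\bigr).
\]
The spacings $h_k=t_k-t_{k-1}$ lie in $[d,d+M]$, so the window reveals $t_{k+1},\dots,t_{k+p}$ at time $t_k$. As $Q\ge2$, constant factors can be absorbed into $Q^C$.

\emph{Step 1: the accuracy required.} Write
\begin{equation}\label{coords}
w_k=-\sum_{i=0}^{N-1}c_{k,i}\Gamma(t_{k+i}).
\end{equation}
By compactness, $|c_{0,i}|\le\rho:=\gamma_0\|x_0\|$ with $\gamma_0$ independent of $\T$. With full knowledge of $\T$ we would take $v_k=c_{k,0}$. Suppose instead that $v_k=c_{k,0}-\nu_k$.

For $1\le i\le N$, let $\phi_i$ be given by Lemma~\ref{interp} with $s=t_{k+i}$ and zeros at the other points among $t_{k+1},\dots,t_{k+N}$. Then $\Gamma(t_k)=\sum_i\phi_i(t_k)\Gamma(t_{k+i})$, and \eqref{impulse} gives
\[
c_{k+1,i-1}=c_{k,i}+\nu_k\phi_i(t_k),\qquad 1\le i\le N,\quad c_{k,N}:=0.
\]
On $(t_{k+j-1},t_{k+j})$, $1\le j\le i$, we have $1+Z=j$. Hence, for a constant $C_1=C_1(n)>0$,
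\[
|\phi_i(t_k)|\le Q^{C_1}e^{\Lambda_k},\qquad \Lambda_k:=\sum_{j=1}^N\ka_jh_{k+j}.
\]
Suppose that
\begin{equation}\label{accuracy}
|\nu_l|\le\rho\,Q^{-C_1}e^{-\Lambda_l}
\end{equation}
for all $l<k$. Induction then gives
\begin{equation}\label{invariant}
|c_{k,i}|\le(N-i)\rho\le N\rho.
\end{equation}
We show how to achieve \eqref{accuracy} for $l=k$.

\emph{Step 2: what the state reveals.} Put $\eta=d/(4+\ka_1d)$, so that $\eta\le d/4$ and $\ka_1\eta\le1$. At time $t_k$ the controller obtains closed intervals of length $\eta$ that contain $t_{k+1},\dots,t_{k+N}$, respectively. Once a node is located in this way, the next lies in a known interval of length $M+\eta\le4Q\eta$. So this takes at most $C\log Q$ bits.

Call $(t'_k,\dots,t'_{k+N-1})$ a \emph{candidate} if $t'_{k+i}=t_{k+i}$ for $i\le p$, each other entry lies in its interval, and the numbers $c_i'$ defined by
\begin{equation}\label{coords2}
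w_k=-\sum_{i=0}^{N-1}c'_i\Gamma(t'_{k+i})
\end{equation}
satisfy $|c_i'|\le N\rho$. The controller knows $w_k$, so it knows the set of candidates. By \eqref{invariant}, the true nodes form a candidate. Let $q=\lfloor(N-1-p)/2\rfloor$. We claim that every candidate satisfies
\begin{equation}\label{free}
|c_0'-c_{k,0}|\le\rho\,Q^Ce^{-\Lambda_k'},\qquad
\Lambda_k':=\sum_{j=1}^p\ka_jh_{k+j}+\sum_{j=0}^q\ka_{p+1+2j}h_{k+p+1+j}.
\end{equation}

Apply Lemma~\ref{interp} with $s=t_k$ and the $p+2q<N$ zeros
\[
t_{k+i}\quad(1\le i\le p),\qquad t_{k+i},\ t'_{k+i}\quad(p<i\le p+q).
\]
All of them are at distance at least $3d/4$ from $s$. On $(t_{k+i-1}+\eta,\,t_{k+i}-\eta)$, the index $1+Z$ equals $i$ if $1\le i\le p$, and equals $p+1+2j$ if $i=p+1+j$ with $0\le j\le q$. Therefore, at $t=t_{k+i}$ or $t=t'_{k+i}$ with $p+q<i<N$, the integral in the lemma is at least $\Lambda'_k-2N$, and $|\phi(t)|\le Q^Ce^{-\Lambda_k'}$. Testing the difference of \eqref{coords} and \eqref{coords2} with $\phi$ proves \eqref{free}.

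\emph{Step 3: the remaining bits.} The controller takes the smallest closed interval that contains the values $c_0'$ of all candidates. It bisects this interval repeatedly, each time asking which half contains $c_{k,0}$. It stops when the length is at most $\rho Q^{-C_1}e^{-\bar\Lambda_k}$, where $\bar\Lambda_k$ is the largest value of $\Lambda_k$ compatible with the intervals of Step 2. It takes $v_k$ to be the midpoint. Since $\Lambda_k\le\bar\Lambda_k\le\Lambda_k+2N$, this achieves \eqref{accuracy}.

Because $\ka_{p+1+2j}=0$ for $j>q$,
\[
\Lambda_k-\Lambda_k'=\sum_{j=1}^{N-p-1}(\ka_{p+1+j}-\ka_{p+1+2j})\,h_{k+p+1+j}.
\]
The coefficients here are nonnegative and their sum is $S_p$. By \eqref{free}, at most $(\Lambda_k-\Lambda_k')/\log2+C\log Q$ bits are used at time $t_k$. The number used up to and including time $t_K$ is thus at most
\[
\frac{S_p\,t_{K+N}}{\log2}+C(K+1)\log Q.
\]
Since $t_{K+N}\le t_K+N(d+M)$ and $K\le t_K/d$, the bit rate is as stated.

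\emph{Step 4: decay.} For $t\in[t_k,t_{k+1})$,
\[
e^{\alpha t}\Pi y(t)=-\sum_{i=0}^{N-1}c_{k+1,i}\Gamma(t_{k+1+i}-t),
\]
which is bounded by a constant times $\rho$. The component $e^{\alpha t}(I-\Pi)y(t)$ evolves under the restriction of $F+\alpha I$ to $\ker\Pi$, which is Hurwitz. Its jumps $v_k(I-\Pi)b$ satisfy $|v_k|\le(N+1)\rho$ and occur at least $d$ apart. So this component is also bounded by a constant times $\|x_0\|$. Neither constant depends on $\T$.
\end{proof}

\subsection{Necessity}

The idea of the converse is that a state which can be stabilized on two different futures forces the next nodes of those futures to be close. How close depends on the size of the next jump compared with all later ones, and a controller may vary these sizes at will. The following lemma accounts for this. Its proof uses the usual alternating path argument for the assignment problem.

\begin{lemma}[{\bf Dominant Jumps}]\label{dominant}
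Let $r_1\ge\dots\ge r_m>0$ and let $K>p$ be integers. Let $\beta_j\in[-\infty,0]$ for $j>p$, with $\beta_j=0$ for $j>K$. For a set of integers $J=\{j_1<\dots<j_m\}$ and for $k>p$ put
\[
V(J)=\sum_{i=1}^m(\beta_{j_i}-r_ij_i),\qquad
\Phi_k=\max_{\min J\ge k}V(J),\qquad g_k=\Phi_k-\Phi_{k+1}\ge0.
\]
There are sets $J_k$ attaining $\Phi_k$, $p<k\le K+1$, such that:
\begin{enumerate}
\item[(i)] $J_{K+1}=\{K+1,\dots,K+m\}$, and $J_k\subset J_{k+1}\cup\{k\}$ for $k\le K$.
\item[(ii)] If $k\le K$ and $g_k>0$, then $k\in J_k$, $\beta_k$ is finite, and for all $j>k$ outside $J_k$,
\[
\beta_j\le\beta_k-g_k+\sum_{l=k}^{j-1}r_{i(l)},\qquad i(l):=\#\bigl(J_k\cap[k,l]\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The maxima are finite and attained, since $r_m>0$ and $\beta_j=0$ for large $j$. The stated $J_{K+1}$ is a maximizer. By the rearrangement inequality, $\Phi_k$ is also the maximum of $\sum_i(\beta_{\pi(i)}-r_i\pi(i))$ over injections $\pi:\{1,\dots,m\}\to\{k,k+1,\dots\}$.

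Let $\pi$ be optimal for $k+1$, with range $J_{k+1}$, and let $\pi'$ be optimal for $k$. If $\pi'$ omits $k$, take $J_k=J_{k+1}$. Otherwise define $i_1,i_2,\dots$ by $\pi'(i_1)=k$ and $\pi'(i_{l+1})=\pi(i_l)$, stopping when $\pi(i_l)$ is not in the range of $\pi'$. These indices are distinct, since $\pi$ and $\pi'$ are injective and $\pi$ omits $k$. Exchange the values of $\pi$ and $\pi'$ on them. This gives two injections whose values add up to $\Phi_k+\Phi_{k+1}$. One of them omits $k$, and the other has range in $J_{k+1}\cup\{k\}$. The latter must be optimal for $k$, and we let $J_k$ be its range. This proves (i).

If $g_k>0$, then $J_k$ contains $k$, and $\beta_k$ is finite because $\Phi_k$ is. Replacing $k$ by $j$ in $J_k$ and reordering increases $\sum r_ij_i$ by exactly $\sum_{l=k}^{j-1}r_{i(l)}$. The new set has value at most $\Phi_{k+1}$, which is (ii).
\end{proof}

Let $\Omega$ be the set of sequences $\theta=(\theta_k)_{k>p}$ in $[0,1]$, with product Lebesgue measure. Let $\ell_{p+1},\dots,\ell_K>0$. We call $E\subset\Omega$ \emph{thin, with weight $\prod_k\ell_k$}, if for $p<k\le K$ any $\theta,\theta'\in E$ that agree before index $k$ satisfy $|\theta_k-\theta_k'|\le\ell_k$. A potential argument in the style of \cite{ErSe} lets us avoid measurability assumptions on the controller.

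\begin{lemma}\label{thin}
Countably many thin sets of total weight less than $1$ cannot cover $\Omega$. The measure of a thin Borel set is at most its weight.
\end{lemma}

\begin{proof}
The second assertion follows from Fubini's theorem, one coordinate at a time. For the first, extend the list $\ell_k(E)$ of each set by ones. Given $\theta_{p+1},\dots,\theta_k$, call $E$ \emph{alive} if it contains a sequence with this beginning, and put
\[
P_k=\sum_{E\text{ alive}}\ \prod_{j>k}\ell_j(E).
\]
Then $P_p<1$. The values of $\theta_{k+1}$ that keep $E$ alive lie in an interval of length $\ell_{k+1}(E)$. So $P_{k+1}$, as a function of $\theta_{k+1}\in[0,1]$, has a Borel majorant with integral at most $P_k$, and we can choose $\theta_{k+1}$ with $P_{k+1}\le P_k$. If the resulting sequence belonged to some $E$, we would have $P_k\ge1$ for large $k$.
\end{proof}

\begin{theorem}[{\bf Strong Converse}]\label{nec}
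There is $C_0=C_0(n)$ with the following property. Assume \eqref{H}. Let $p\ge0$ be an integer, let $0<\eps\le1$ and $L\le(p+1-\eps)M$, and put $Q=(2+M\ka_1)/\eps$. Consider any controller with window $L$ and bit rate $R$, where
\begin{equation}\label{low}
R\log2<S_p-\frac{C_0\log Q}{M}.
\end{equation}
Put $\delta=M/(4NQ)$ and $h=M-\delta$. For $\theta\in\Omega$, let $\T_\theta\in\TM$ consist of the points
\[
t_k=kh+\delta\theta_k,\quad k\ge0,\qquad\text{where }\theta_0=\dots=\theta_p=0.
\]
Then for almost every $x_0$ there is $\theta$ such that $\sup_ke^{\alpha t_k}\|x(t_k)\|=\infty$ on $\T_\theta$. If the bits and the values $u(t_k)$ are Borel functions of $\theta$, this holds for almost every $\theta$.
\end{theorem}

\begin{proof}
By \eqref{low} we have $S_p>0$, so $N\ge p+2$. Note that $\delta\le\eps M/(8N)$ and $2\delta\ka_1\le1$. The graininess of $\T_\theta$ lies in $[M-2\delta,M]$, and
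\[
t_{j+p+1}-t_j\ge(p+1)M-(p+2)\delta>L.
\]
So, given $x_0$ and the available bits, the jump $v_j$ in \eqref{impulse} depends only on $t_0,\dots,t_{j+p}$.

Put $r_i=(M-2\delta)\ka_{p+2i}-1$ for $i\ge1$. Let $r_1\ge\dots\ge r_m$ be those that are positive, and let $\bar r$ be their sum. Then
\begin{equation}\label{rbar}
p+2m\le N,\qquad MS_p-N\le\bar r\le NQ.
\end{equation}
If $C_0$ is large, \eqref{low} gives $\bar r>1$, and in particular $m\ge1$.

\emph{Step 1: the initial state.} Let $\Sigma\subset W$ be the set of linear combinations of $\Gamma(0),\Gamma(h),\dots,\Gamma(ph)$ and any $m-1$ further values of $\Gamma$. It is a smooth image of $\R^{p+2m-1}$, so it is null in $W$ by \eqref{rbar}. It is invariant under adding multiples of $\Gamma(0)=\Pi b$. Hence $\Pi^{-1}\Sigma=X\times\R$ for a null set $X\subset\R^n$. Fix $x_0\notin X$, so that $w_0\notin\Sigma$.

Call $\theta$ \emph{good} if $e^{\alpha t_k}x(t_k)$ is bounded. Since $N\ge2$, the matrix $\hat A$ has a real eigenvalue $\lambda$. A corresponding left eigenvector $\zeta$ satisfies $\zeta\hat B\ne0$ and
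\[
\zeta x(t_{k+1})=e^{\lambda\mu(t_k)}\zeta x(t_k)+\zeta\hat B\,u(t_k)\int_0^{\mu(t_k)}e^{\lambda s}\,ds.
\]
So for good $\theta$ the sequences $e^{\alpha t_k}u(t_k)$ and $v_k$ are bounded. Since $F+\alpha I$ has positive spectrum on $W$, we also get $w_k\to0$, that is,
\begin{equation}\label{series}
w_0+\sum_{j\ge0}v_j\Gamma(t_j)=0.
\end{equation}
As $w_0\notin\Sigma$, at least $m$ of the $v_j$ with $j>p$ are nonzero.

For a positive integer $D$, let $\Omega_D$ be the set of good $\theta$ such that $|v_j|\le D$ for all $j$, and $|v_j|\ge1/D$ for at least $m$ indices $j\in(p,D]$. Every good $\theta$ lies in some $\Omega_D$. By Lemma~\ref{thin}, it suffices to cover each $\Omega_D$ by finitely many thin sets of arbitrarily small total weight, which are Borel in the Borel case.

\emph{Step 2: labels.} Fix $D$ and a large $K>\max(D,p)$. For $\theta\in\Omega_D$, apply Lemma~\ref{dominant} with $\beta_j=\log(|v_j|/D)$ for $p<j\le K$. Then $|v_j|\le De^{\beta_j}$ for all $j>p$. With $D'=2m\log D+\bar rD$ we have $\Phi_{p+1}\ge-D'$, while $\Phi_{K+1}\le-\bar rK$. Hence
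\[
\sum_{k=p+1}^Kg_k\ge\bar rK-D'.
\]
Put $G=\lceil(\bar r-1)K-D'\rceil$, which lies in $[0,\bar rK]$ for large $K$. We can choose integers $0\le n_k\le g_k$, $p<k\le K$, with sum $G$.

The \emph{label} of $\theta$ consists of its first $\lfloor RKM+R_0\rfloor$ bits, the sets $J_k$, and the integers $n_k$. Where there is a choice, take the lexicographically first, so that the label is Borel in the Borel case. By Lemma~\ref{dominant}(i) and \eqref{rbar}, the number of labels is at most
\begin{equation}\label{labels}
2^{RKM+R_0}(m+1)^K\binom{G+K}{K}\le2^{RKM+R_0}Q^{CK}.
\end{equation}
Here we used $\binom{G+K}{K}\le(e(1+\bar r))^K$.

\emph{Step 3: each label defines a thin set.} Let $\theta,\theta'\in\Omega_D$ have the same label and agree before index $k$, where $p<k\le K$. Primes refer to $\theta'$. We claim that
\begin{equation}\label{close}
|\theta_k-\theta_k'|\le Q^Ce^{-n_k}.
\end{equation}
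We may assume that $n_k\ge1$, $\theta_k\ne\theta'_k$ and $|v_k|\ge|v_k'|$. For $j>k$ outside $J_k$, put $\Psi_j=\sum_{l=k}^{j-1}r_{i(l)}$. This number is the same for $\theta$ and $\theta'$. Lemma~\ref{dominant}(ii) gives $v_k\ne0$ and
\begin{equation}\label{tail}
|v_j|,\ |v_j'|\le|v_k|\,e^{\Psi_j-n_k}.
\end{equation}

The controller cannot distinguish the two time scales before the node $t_{k-p}$, so $v_j=v_j'$ for $j<k-p$. Thus \eqref{series} yields
\begin{equation}\label{two}
\sum_{j\ge k-p}v_j\Gamma(t_j)=\sum_{j\ge k-p}v_j'\Gamma(t_j').
\end{equation}
Apply Lemma~\ref{interp} with $s=t_k$ and the $p+2m-1<N$ zeros
\[
t_{k-p},\dots,t_{k-1},\qquad t_k',\qquad t_j,\ t_j'\quad(j\in J_k\setminus\{k\}).
\]
The zero $t_k'$ is at distance $\delta|\theta_k-\theta'_k|$ from $s$, and the others are at distance at least $M/2$. For $l\ge k$, the interval $(lh+\delta,(l+1)h)$ has length $M-2\delta$, and on it $1+Z=p+2i(l)$. So it contributes $r_{i(l)}+1$ to the integral in the lemma. If $j>k$ is outside $J_k$ and $t\in\{t_j,t_j'\}$, then $t-s\le(j-k)M$, and we obtain
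\[
|\phi(t)|\le\frac{Q^C(j-k)^C}{|\theta_k-\theta_k'|}\,e^{-\Psi_j-(j-k)}.
\]
Test \eqref{two} with $\phi$ and use \eqref{tail}:
\[
|v_k|=\Bigl|\sum_{j>k,\ j\notin J_k}\bigl(v_j'\phi(t_j')-v_j\phi(t_j)\bigr)\Bigr|
\le\frac{2Q^C|v_k|e^{-n_k}}{|\theta_k-\theta_k'|}\sum_{l\ge1}l^Ce^{-l}.
\]
Dividing by $|v_k|$ proves \eqref{close}.

\emph{Step 4: the total weight.} By \eqref{close}, the members of $\Omega_D$ with a given label form a thin set of weight at most $Q^{CK}e^{-G}$. By \eqref{rbar} and \eqref{labels}, these sets have total weight at most
\[
2^{R_0}e^{D'}\exp\bigl(K(RM\log2-MS_p+C\log Q)\bigr).
\]
If $C_0\ge C$, then \eqref{low} shows that this tends to $0$ as $K\to\infty$.
\end{proof}

\subsection{The Critical Rate}

The two bounds combine to give our main result.

\begin{theorem}[{\bf Data-Rate Theorem for Time Scales}]\label{main}
Let $(\hat A,\hat B)$ be a controllable single-input pair of order $n$, and let $\alpha\ge0$. Assume \eqref{H}. Let $M>0$, let $p\ge0$ be an integer, let $0<\eps\le1$, and put $Q=(2+M\ka_1)/\eps$. There is a constant $C$, depending only on $n$, such that the following hold.
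\begin{enumerate}
\item[(i)] If $L\ge p(1+\eps)M$, then
$\displaystyle\Rate(M,L,\alpha)\log2\le S_p+\frac{C\log Q}{\eps M}$.
\item[(ii)] If $0\le L\le(p+1-\eps)M$, then
$\displaystyle\Rate(M,L,\alpha)\log2\ge S_p-\frac{C\log Q}{M}$.
\item[(iii)] For every fixed $L\ge0$,
\[
\sup_{M>0}\Rate(M,L,\alpha)=\lim_{M\to\infty}\Rate(M,L,\alpha)=\frac{\ka_2+\ka_4+\ka_6+\cdots}{\log2}.
\]
\end{enumerate}
If \eqref{H} fails, then $\Rate(M,L,\alpha)=\infty$ for all sufficiently large $M$ and all $L$.
\end{theorem}

\begin{proof}
For all $\alpha'>\alpha$ close to $\alpha$, condition \eqref{H} holds at $\alpha'$ and no $\lambda_j$ has real part $-\alpha'$. Apply Theorem~\ref{suff} at $\alpha'$ and let $\alpha'\downarrow\alpha$. Whenever $L\ge p(d+M)$, this gives
\begin{equation}\label{upper}
\Rate(M,L,\alpha)\log2\le S_p+\frac Cd\log\bigl(2+M/d+\ka_1(d+M)\bigr).
\end{equation}
Taking $d=\eps M$ proves (i). Part (ii) follows from Theorem~\ref{nec}.

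For (iii), take $p=0$ and let $d\to\infty$ in \eqref{upper}. This shows that $\Rate(M,L,\alpha)\log2\le S_0$ for every $M$. Part (ii), with $p=0$, $\eps=1/2$ and $M\ge2L$, gives the matching limit. The convergence is monotone because $\TM$ grows with $M$.

If \eqref{H} fails, we use the classical pathological sampling period. The matrix $\hat A$ has an eigenvalue $a+i\omega$ with $a\ge-\alpha$ and $\omega>0$. Let $\zeta$ be a left eigenvector, let $h=\pi/\omega\le M$, and take $\T=\{0,h,2h,\dots\}$. Then
\[
\zeta x((k+1)h)=-e^{ah}\zeta x(kh)+z\,u(kh)
\]
for a fixed $z\in\mathbb C$. Choose a nonzero real-linear functional $f$ on $\mathbb C$ with $f(z)=0$. For every input, $|f(\zeta x(kh))|=e^{akh}|f(\zeta x_0)|$. Since $\zeta$ and $\bar\zeta$ are independent, $\zeta$ maps $\R^n$ onto $\mathbb C$, so $f(\zeta x_0)\ne0$ for some $x_0$. No decay rate greater than $\alpha$ is possible.
\end{proof}

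We comment on three questions that Theorem~\ref{main} suggests.
\begin{itemize}
\item[(Q1)] What is an exactly known window worth?
\item[(Q2)] Is the noncausality of the feedback in \cite{JDGM} avoidable when $M$ is fixed?
\item[(Q3)] Can the error term in (ii) be removed?
\end{itemize}

For (Q1), assume \eqref{H}. If $p<\ell<p+1$, then (i) and (ii) give
\[
\lim_{M\to\infty}\Rate(M,\ell M,\alpha)=\frac{\ka_{p+2}+\ka_{p+4}+\cdots}{\log2}.
\]
Each maximal gap that fits into the window deletes the largest remaining pole from the list, and every second pole of the shortened list is then counted.

For (Q2), suppose that all poles are real, and fix $M$ and $L$. Suppose that either $L=0$ and $p=0$, or $p<L/M<p+1$ with $p<n$. Then (i) and (ii) give
\[
\Rate(M,L,\alpha)\log2=\Bigl\lfloor\frac{n+1-p}{2}\Bigr\rfloor\alpha+O(\log\alpha),\qquad\alpha\to\infty.
\]
For any $L<nM$, part (ii) with $p=n-1$ shows that the critical rate tends to infinity with $\alpha$. So no such window allows every decay rate to be prescribed, even with the help of a channel of fixed bit rate. If $L>nM$, choose $d$ with $n(d+M)\le L$ in the proof of Theorem~\ref{suff}. The controller then knows $c_{k,0}$ exactly and needs no bits.

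The answer to (Q3) is no. For fixed $\alpha$ and small $M$, a constant gain designed in continuous time still works after sampling (see \cite{Hetel}). Then $\Rate(M,0,\alpha)=0$, although $S_0$ may be positive.

\section{Examples}

The mechanism of Theorem~\ref{suff} is easiest to see for the double integrator $\dot x_1=x_2$, $\dot x_2=u$. Bringing a general state to rest takes two held inputs, and both depend on the next two gaps. Suppose that the scheduler supplies only the first input. One step later the state is such that constant braking stops it at the origin at the next sampling time. If that state is nonzero, the braking input must be $u=x_2^2/(2x_1)$, which the controller can compute unaided. One number has done the work of two. Accordingly the list of poles is $(0,0,0)$ and $S_0=\alpha$, the same value as for a single integrator. For a chain of $n$ integrators, $S_0=\lceil n/2\rceil\alpha$, whereas the classical threshold for state information has numerator $n\alpha$.

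The DC motor of \cite{JDGM} has
\[
\hat A=\begin{bmatrix}0&1\\0&-0.15\end{bmatrix},\qquad\hat B=\begin{bmatrix}0\\13.8\end{bmatrix},
\]
so its list is $(0,0,-0.15)$. Thus $S_0=\alpha$, $S_1=(\alpha-0.15)^+$ and $S_2=0$. Take $\alpha=0.79$, for which $\alpha/\log2\approx1.140$. With no window, $1.15$ bits per second suffice for every bound $M$ on the graininess, and $1.13$ bits per second do not suffice when $M$ is large.

Several limitations should be kept in mind. The model has no disturbances, and the state and the plant are known exactly. The controller of Theorem~\ref{suff} is nonlinear, and its overshoot $\gamma$ depends on $M$ and $d$. It approaches the limiting rate by holding the input for long periods, so it establishes a limit of performance more than a practical design. Its questions depend on the state. The lower bound applies equally to a scheduler that broadcasts state-independent bits, but we do not claim that it is attained in that case. We also leave open the critical rate for several inputs, and for oscillatory poles when $M$ is below the pathological sampling period.

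\begin{thebibliography}{99}

\bibitem{BoPe} M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.

\bibitem{Col} F. Colonius, Minimal bit rates and entropy for exponential stabilization, \emph{SIAM J. Control Optim.} 50 (2012).

\bibitem{DGJM} J.M. Davis, I.A. Gravagne, B.J. Jackson and R.J. Marks II, Controllability, observability, realizability, and stability of dynamic linear systems, \emph{Electron. J. Differential Equations} (2009), No. 37.

\bibitem{ErSe} P. Erd\H{o}s and J.L. Selfridge, On a combinatorial game, \emph{J. Combin. Theory Ser. A} 14 (1973).

\bibitem{ELD} R. Essick, J.-W. Lee and G.E. Dullerud, Control of linear switched systems with receding horizon modal information, \emph{IEEE Trans. Automat. Control} 59 (2014).

\bibitem{GrSa} P. Graczyk and P. Sawyer, Sharp estimates of radial Dunkl and heat kernels in the complex case $A_n$, \emph{C. R. Math. Acad. Sci. Paris} 359 (2021). Numbering as in arXiv:2012.12022.

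\bibitem{HaOs} H. Haimovich and E.N. Osella, On controller-driven varying-sampling-rate stabilization via Lie-algebraic solvability, \emph{Nonlinear Anal. Hybrid Syst.} 7 (2013).

\bibitem{HRS} E. Hariyoshi, G. Ranade and A. Sahai, Control with actuation anticipation, \emph{Proc. IEEE Conf. Decision and Control}, 2016, doi:10.1109/CDC.2016.7799132.

\bibitem{Hetel} L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard and S.I. Niculescu, Recent developments on the stability of systems with aperiodic sampling: an overview, \emph{Automatica} 76 (2017), 309--335.

\bibitem{JDGM} B.J. Jackson, J.M. Davis, I.A. Gravagne and R.J. Marks II, Linear state feedback stabilization on time scales, arXiv:0910.3034.

\bibitem{KaSt} S. Karlin and W.J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, New York, 1966.

\bibitem{KFR} M.J. Khojasteh, M. Franceschetti and G. Ranade, Stabilizing a linear system using phone calls when time is information, arXiv:1804.00351.

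\bibitem{KTCF} M.J. Khojasteh, P. Tallapragada, J. Cort\'es and M. Franceschetti, The value of timing information in event-triggered control, arXiv:1609.09594.

\bibitem{NaEv} G.N. Nair and R.J. Evans, Exponential stabilisability of finite-dimensional linear systems with limited data rates, \emph{Automatica} 39 (2003).

\bibitem{PSW} C. P\"otzsche, S. Siegmund and F. Wirth, A spectral characterization of exponential stability for linear time-invariant systems on time scales, \emph{Discrete Contin. Dyn. Syst.} 9 (2003).

\bibitem{PDG} D.R. Poulsen, J.M. Davis and I.A. Gravagne, Optimal control on stochastic time scales, \emph{IFAC-PapersOnLine} 50 (2017).

\bibitem{RaSa} G. Ranade and A. Sahai, Control capacity, \emph{IEEE Trans. Inform. Theory} 65 (2019); arXiv:1701.04187.

\bibitem{TaMi} S. Tatikonda and S. Mitter, Control under communication constraints, \emph{IEEE Trans. Automat. Control} 49 (2004).

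\bibitem{Wit} H.S. Witsenhausen, A counterexample in stochastic optimum control, \emph{SIAM J. Control} 6 (1968).

\end{thebibliography}

\end{document}
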